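# VARIABLE WINDOWS, GROWING ORDERS AND THE UNIVERSAL RATE FOR DEFINABLE REGRESSION MODELS

Claude

*Autonomous unpublished manuscript*

For data

$$Y_i=g(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

with $X_i\in[0,1]^d$, $|g|\le1$ and sub-Gaussian errors of known scale, we ask how much is lost by smoothing instead of fitting a parametric model. A model is any family of functions bounded by 1 that is definable in $\mathbb R_{\mathrm{an,exp}}$. This covers formulas built from arithmetic, $\exp$, $\log$, case distinctions and analytic functions on compact cubes. For random designs with bounded density, we construct one estimator whose quadratic risk exceeds the squared approximation error of every model by at most $C(\log n\log\log n)^d/n$, where $C$ depends on the model but not on $g$. The rate is exact: under normal errors and uniform design, every sequence of estimators has risk at least of this order, infinitely often, at some fixed definable function. For equidistant design on $[0,1]$, a polynomial time estimator attains the rate uniformly on each model, and a kernel estimator of order about $\log n$ with data-based local bandwidths attains $(\log n)^2/n$.

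*Key words and phrases.* Nonparametric regression, local bandwidths, kernels of growing order, parametric models, oracle inequality, o-minimality.

## 1. Introduction

We study the cost of estimating a regression function by smoothing when it follows a parametric model that is not known to the statistician. The choice between smoothing and model fitting is an old practical question; see Gasser et al. (1984) for growth curves.

In the case of curves, the data are

$$Y_i=g(t_i)+\varepsilon_i,\qquad t_i=i/n,\quad i=1,\dots,n.\tag{1.1}$$

The errors are independent, with $Ee^{u\varepsilon_i}\le e^{\sigma^2u^2/2}$ for all real $u$ and a known $\sigma>0$. Throughout, $n\ge16$. We use the kernel estimator of Gasser and Müller (1979),

$$\hat g(t,b):=\sum_{i=1}^nW_i(t,b)Y_i,\qquad W_i(t,b):=\frac1b\int_{t_{i-1}}^{t_i}K\Big(\frac{t-x}b\Big)dx,\tag{1.2}$$

with $t_0:=0$ and $\hat g(t,0):=Y_i$ for $t_{i-1}<t\le t_i$. Kernels are bounded, vanish outside $[-1,1]$ and have integral 1. The order of $K$ is the least $k\ge1$ with $\int x^kK(x)\,dx\ne0$.

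Müller and Stadtmüller (1987) showed that, for a fixed smooth curve, a local bandwidth $b=b_t$ improves the constant in the integrated mean squared error (IMSE), whose rate remains $n^{-2k/(2k+1)}$. Their referee objected that a higher order would improve the rate itself. They answered that the comparison needs a theory in which the order grows with $n$.

All seven of their test curves are given by short formulas. Smoothness classes describe such curves poorly: the curves may have kinks or arbitrarily narrow peaks, yet they have far more structure than finitely many derivatives can express. We therefore take the formulas themselves as the function class.

The *definable* sets form the smallest system of subsets of the spaces $\mathbb R^m$ that is closed under finite unions, complements, products and coordinate projections and contains

- the zero sets of real polynomials,
- the graph of $\exp$, and
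- the graph over $[-1,1]^m$ of every function that is real analytic near that cube.

This system is denoted by $\mathbb R_{\mathrm{an,exp}}$. A function is definable if its graph is. A *model* is a definable map

$$(\theta,x)\mapsto g_\theta(x)\in[-1,1],\qquad \theta\in\Theta\subset\mathbb R^p,\quad x\in[0,1]^d.\tag{1.3}$$

We require neither continuity, nor identifiability, nor compactness of $\Theta$. Examples, each with a fixed number of terms and restricted to parameters with $|g_\theta|\le1$, are sums of Gaussian peaks, logistic and Gompertz curves, rational functions, power laws, free-knot splines, sigmoid and ReLU networks, and surfaces with jumps along definable edges. After scaling, the seven test curves are included.

Our main result, in Section 5, identifies

$$r_n:=\frac{(\log n\,\log\log n)^d}{n}\tag{1.4}$$

as the cost of not knowing the model. For random designs with bounded density there is one estimator $\hat g_n$ such that, for every model and all $g$ with $|g|\le1$,

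$$E\|\hat g_n-g\|^2\le\inf_\theta\|g_\theta-g\|^2+Cr_n\tag{1.5}$$

(Theorem 5.1). The number of parameters, the length of the formula and the nature of its singularities affect only $C$. Under normal errors and uniform design, no estimator has risk $o(r_n)$ at every fixed definable function bounded by 1 (Theorem 5.2).

Section 4 treats the design (1.1). Uniformly on each model, a piecewise fit attains $r_n$, and the estimator (1.2) with order about $\log n$ and data-based local bandwidths attains $(\log n)^2/n$ (Theorem 4.1). For nonrandom bandwidths, a power of $n$ is lost on some model if the bandwidth is global, or if the kernel is fixed and the windows lie in $[0,1]$ (Theorem 4.2). In this sense both refinements are needed. The approximation results behind the upper bounds are proved in Section 3.

Choice of kernel order was studied by Hall and Marron (1988). Lepski, Mammen and Spokoiny (1997) obtained spatially adaptive local bandwidths for Besov classes, and Barron, Birgé and Massart (1999) gave risk bounds for piecewise polynomials of variable degree. Nearly parametric rates are known for analytic and other infinitely smooth classes [Golubev, Levit and Tsybakov (1996); Lepski and Levit (1998)], while classes with edges of finite smoothness lose a power of $n$ [Korostelev and Tsybakov (1993)]. For definable functions, Bareilles et al. (2023) proved polynomial rates of approximation. Kinn and Petersen (2026) studied definable classification problems, and Kratsios et al. (2026) the sample complexity of a fixed definable architecture. We know of no earlier determination of the optimal rate over all definable models.

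Section 3 has ancestors in numerical analysis and geometry. For special endpoint singularities, accuracy $e^{-L}$ is reached with $O(L^2)$ coefficients by splines of variable degree [DeVore and Scherer (1980)], and with $O(L\log L)$ coefficients by double exponential transformations [Takahasi and Mori (1974); Sugihara (2003)]. Cluckers, Friedland and Yomdin (2019), following earlier work of Yomdin, used preparation theorems to cover power-subanalytic sets, away from a small exceptional set, by polylogarithmically many analytic charts. Binyamini, Carmon and Novikov (2026) developed a complex analytic preparation for $\mathbb R_{\mathrm{an,exp}}$. For estimation, the coordinates must in addition come from a small list that does not depend on the model. We show that the maps $t\mapsto\log|t-c|$ suffice.

## 2. Auxiliary results

Points of $\mathbb R^q\times[0,1]$ are written $(w,t)$. The fiber of a set $S$ over $w$ is $S_w$, its Lebesgue measure is $|S_w|$, and a prime on a function denotes $\partial/\partial t$. Constants $C$ may change from line to line. They may depend on the definable objects considered, on $\sigma$ and on a bound for the design density, but never on parameter values or on $n$.

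The structure $\mathbb R_{\mathrm{an,exp}}$ is o-minimal [van den Dries, Macintyre and Marker (1994)]. We use the following standard facts [van den Dries (1998)].

(D1) Sets and functions described by first-order formulas in definable objects are definable. This includes suprema and derivatives.

(D2) Given finitely many definable functions on $S\subset\mathbb R^q\times[0,1]$, we can split $S$ into finitely many definable *graphs*, whose fibers have at most one point, and *bands*, whose nonempty fibers are open intervals. This can be done so that on each fiber of a band the functions are $C^1$ and monotone, with monotone derivatives.

(D3) Consequently $S_w$ has a bounded number of components. For definable $f$, the variation of $f(w,\cdot)$ on $[0,t]$ is at most $C\sup|f(w,\cdot)|$, and it is definable where finite.

A function is *log-analytic* if it is a composition of the logarithm, extended by 0 to $(-\infty,0]$, and of functions definable without the unrestricted exponential. Let $\mathcal E_0$ be the class of these functions. Let $\mathcal E_\nu$ consist of the log-analytic functions of finitely many members of $\mathcal E_{\nu-1}$ and of their exponentials. Every definable function on $\mathbb R^m$ lies in some $\mathcal E_\nu$ [van den Dries, Macintyre and Marker (1994)].

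We say that $f$ has *level* at most $\nu$ on $S$ if $f(w,t)=F(a(w),t)$ there, with $F\in\mathcal E_\nu$ and a definable map $a$. Log-analytic operations do not raise the level.

A *logarithmic scale* on a band consists of nowhere vanishing functions

$$y_0=t-\vartheta_0(w),\qquad y_j=\log|y_{j-1}|-\vartheta_j(w),\quad 1\le j\le r,$$

with definable $\vartheta_j$. Given a scale, only the zero function is called $(-1)$-prepared. For $\nu\ge0$, a function is *$\nu$-prepared* if it equals

$$\phi_0\,v(\phi_1,\dots,\phi_m),\qquad \phi_l=a_l(w)\,e^{h_l}\prod_{j=0}^r|y_j|^{q_{lj}}.\tag{2.1}$$

Here the $a_l$ are definable, the $q_{lj}$ are rational, the $h_l$ are $(\nu-1)$-prepared, and $|\phi_l|\le1$ for $l\ge1$. The function $v$ is real analytic near $[-1,1]^m$, and $v(\phi_1,\dots,\phi_m)$ lies between two positive constants.

**LEMMA 2.1.** *If $f$ has level at most $\nu$ on a definable set $S$, then $S$ splits into finitely many graphs and bands such that $f$ is $\nu$-prepared on each band. A $\nu$-prepared function and its derivative have level at most $\nu$.*

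PROOF. For $F\in\mathcal E_\nu$, the first assertion is the preparation theorem of Lion and Rolin (1997) and van den Dries and Speissegger (2002), in the form given by Opris (2021, Theorem C). Substitute $a(w)$, intersect with $S$ and apply (D2). The second assertion follows by induction on $\nu$ from the chain rule and

$$\phi_l'=\phi_l\Big(h_l'+\sum_j\frac{q_{lj}}{y_0\cdots y_j}\Big).\qquad\square$$

Now let one coordinate of $w$ be a number $\lambda\ge1$. A *gauge* is a finite list of definable functions of $(w,t)$, each bounded in modulus by $C\lambda$. Functions given on subsets are extended by zero. For given $w$, an open interval $I\subset[0,1]$ is *short* if each of these functions oscillates by at most 1 on $I$.

Enlarging the list only removes short intervals. If the list contains twice the indicator of a set $A$, every short interval lies in $A_w$ or misses it. We then say that the gauge *respects* $A$.

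**LEMMA 2.2.** *Let $T(w,t)$ be the sum of the variations on $[0,t]$ of the members of a gauge, and let $I_j(w)$ be the interior of $\{t:j\le T(w,t)<j+1\}$. The sets $I_j(w)$, for integers $0\le j\le C\lambda$, are disjoint, are empty or short intervals, and cover $[0,1]$ up to $C\lambda$ points. Their endpoints are definable functions of $w$ and of the real variable $j$.*

PROOF. $T$ is nondecreasing in $t$, and by (D3) it is definable and at most $C\lambda$. □

For an interval $I$ and $M\ge1$, put $U(I,M):=\{z\in\mathbb C:\operatorname{dist}(z,I)<|I|/M\}$. We call $f$ *$(M,\tau)$-regular* on $I$ if there is a holomorphic $F$ on $U(I,M)$, real on the real axis, with

$$|F'|\le M/|I|\ \text{ on }U(I,M),\qquad |f-F|\le\tau\ \text{ on }I.\tag{2.2}$$

This property persists when $M$ is increased, and it is invariant under affine changes of variable.

**LEMMA 2.3.** *Assume (2.2) and let $k\ge1$.*

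(i) *For $t\in I$, the Taylor polynomial of $F$ at $t$ of degree less than $k$ differs from $F(x)$ by at most $2\cdot4^{-k}$ for $|x-t|\le|I|/(4M)$.*

(ii) *Some polynomial of degree less than $k$ differs from $f$ on $I$ by at most $\tau+C_Me^{-k/C_M}$, where $C_M$ depends only on $M$.*

PROOF. We have $|F-F(t)|\le1$ on the disc of radius $|I|/M$ about $t$, so (i) follows from Cauchy's estimates. Also $|F-F(t)|\le M+1$ on $U(I,M)$. Hence (ii) is Bernstein's theorem for functions bounded in an ellipse [DeVore and Lorentz (1993)]. □

## 3. Local approximation of definable curves

We first show that $O(\lambda)$ windows suffice outside a set of measure $O(e^{-\lambda})$. The accuracy on these windows is doubly exponential in $\lambda$, which will allow us to apply the result a second time.

**LEMMA 3.1.** *Let $f$ be definable on $S\subset\mathbb R^q\times[0,1]$, with $f/\lambda$ bounded. There are a gauge, a definable set $B$ and a constant $C$ such that $|B_w|\le Ce^{-\lambda}$ and, for $\lambda\ge C$, the function $f(w,\cdot)$ is*

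$$\big(C,\exp(C\lambda-e^\lambda)\big)\text{-regular}$$

*on every short interval $I\subset S_w\setminus B_w$.*

PROOF. We use induction on the level $\nu$ of $f$ and write $\tau$ for quantities of the form $\exp(C\lambda-e^\lambda)$.

If $S$ is split into finitely many definable sets, it suffices to treat each of them. Indeed, we can join the gauges, make the result respect the pieces, and unite the exceptional sets. Graphs contain no intervals. By two applications of Lemma 2.1 we may therefore assume that $S$ is a band on which the *derivative* $f'$ has the form (2.1), with each $a_l$ of constant sign.

If $a_0=0$, then $f$ is constant on fibers. Otherwise we omit the $\phi_l$ that vanish and write

$$\phi_l=\pm e^{\omega_l},\qquad\omega_l=\log|a_l|+h_l+\sum_jq_{lj}\log|y_j|.$$

Then $\omega_l\le0$ for $l\ge1$, and $|f'|/e^{\omega_0}$ lies between positive constants. Since $f'$ has constant sign, $\int_{S_w}e^{\omega_0}dt\le C\lambda$. We may thus put $\{\omega_0>2\lambda\}$ into $B$.

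We claim that the gauge and $B$ can be chosen so that, on every short $I\subset S_w\setminus B_w$, each $\omega=\omega_l$ has one of the following properties.

(a) $\omega$ is $(C,\tau)$-regular on $I$.

(b) $|e^\omega-H|\le\tau$ on $I$, where $H$ is holomorphic on $U(I,C)$, real on the real axis, and $|H|\le e^{-\lambda/2}$.

*The claim for $\nu=0$.* Here $h_l=0$. Let $\delta(t)$ be the distance from $t$ to the ends of $S_w$. We show by induction on $j$ that $\log|y_j|$ extends holomorphically to the disc $|z-t|<\eta\delta(t)$, with derivative bounded by $C/\delta(t)$, for a constant $\eta\in(0,1]$.

Assume this for all indices below $j$. Then $y_j$ is holomorphic on the disc and

$$y_j'=\pm\exp\Big(-\sum_{i<j}\log|y_i|\Big).$$

After decreasing $\eta$, we have $|y_j'(z)/y_j'(t)-1|\le\frac12$ on the disc. Since $y_j$ has no zero on its real diameter,

$$|y_j(t)|\ge\tfrac12\eta\,\delta(t)\,|y_j'(t)|.$$

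On the disc of radius $\eta\delta(t)/6$ it follows that $|y_j(z)/y_j(t)-1|\le\frac12$ and $|y_j'/y_j|\le6/(\eta\delta(t))$. This completes the induction on $j$.

Put $\{\delta<e^{-\lambda}\}$ into $B$ and add $\log\max(\delta,e^{-\lambda})$ to the gauge. On a short $I\subset S_w\setminus B_w$ we have $\delta\ge|I|/2$ at the midpoint, hence $\delta\ge|I|/6$ throughout. The extensions agree on overlapping discs, and the discs cover $U(I,C)$. This gives (a).

*The claim for $\nu\ge1$.* Both $\omega$ and $\log|\omega|$ have level at most $\nu-1$. Let the gauge respect the following three sets.

- On $\{-\lambda\le\omega\le2\lambda\}$, the induction hypothesis for $\omega$ gives (a).
- On $\{-e^\lambda\le\omega<-\lambda\}$, apply the induction hypothesis to $\log(-\omega)\in[0,\lambda]$. Let $G$ be the resulting holomorphic function and put $H:=\exp(-e^G)$. For $M$ and $\lambda$ large, every value of $G$ on $U(I,M)$ is within $1/5$ of a real number exceeding $\log\lambda$. Hence $\operatorname{Re}e^G\ge\lambda/2$. Since $x\mapsto\exp(-e^x)$ is 1-Lipschitz on $\mathbb R$, (b) holds.
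- On $\{\omega<-e^\lambda\}$, (b) holds with $H=0$.

This proves the claim.

Now add $f$ itself to the gauge. In case (a), let $\Omega_l$ be the holomorphic approximation of $\omega_l$ and put $H_l:=e^{\Omega_l}$. In case (b), put $H_l:=H$. On $U(I,M)$, each value of $\Omega_l$ is within $C/M+\tau$ of a value of $\omega_l$ on $I$. So for a large constant $M$ and large $\lambda$, the map $(\pm H_1,\dots,\pm H_m)$ takes $U(I,M)$ into a fixed complex neighborhood of $[-1,1]^m$ on which $v$ is holomorphic, bounded and Lipschitz.

Define $F$ on $U(I,M)$ by

$$F'=\pm H_0\,v(\pm H_1,\dots,\pm H_m),\qquad F=f\text{ at the midpoint of }I.$$

As $\omega_0\le2\lambda$ and $|I|\le1$, we get $|F-f|\le Ce^{2\lambda}\tau$ on $I$, which has the required form.

It remains to bound $F'$. If $\omega_0$ satisfies (b), then $|F'|\le C\le C/|I|$. If it satisfies (a), then $\Omega_0$ varies by at most $C$ on $U(I,M)$, so $|F'|\le C\inf_I|f'|$. This is at most $C/|I|$, because $f$ oscillates by at most 1 on $I$. □

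**THEOREM 3.1.** *For every model with $d=1$ there are a constant $C$, definable functions $\alpha,\beta,c$ of $(\theta,L,j)$, $j\in\mathbb R^2$, with values in $[0,1]$, and index sets $\mathcal J_L$ with at most $C\log L$ elements, such that the following holds for all $\theta$ and all $L\ge C$.*

(i) *The intervals $(\alpha,\beta)$, $j\in\mathcal J_L$, are disjoint and cover $[0,1]$ up to measure $Ce^{-L}$.*

(ii) *Each nonempty one has distance at least $e^{-L}$ from its point $c$. On it, $g_\theta$ is $(C,e^{-L})$-regular as a function of $\log|t-c|$.*

REMARK. The sets $\mathcal J_L$ do not depend on $\theta$. Together with definability, this permits an induction on the dimension in Section 5. Empty intervals are represented by $\alpha=\beta=c=0$.

PROOF. Apply Lemma 3.1 to the model with $\lambda=L$, and let $T$ be as in Lemma 2.2. By (D2), split the complement of $B$ into graphs and bands on whose fibers $T$ is $C^1$ with monotone derivative. Cut each fiber of a band at its midpoint, and discard the points within $e^{-L}$ of its ends. This leaves a fixed number of half bands, whose fibers cover $[0,1]$ up to measure $Ce^{-L}$.

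Consider one half band, and let $c$ be the nearer end of the original fiber. Since $T'$ is nonnegative and monotone and $0\le T\le CL$,

$$T'(t)\le CL/|t-c|.$$

Hence, for some constant $C_1$ and large $L$,

$$g_\theta\text{ is }(C_1,e^{-L})\text{-regular on each subinterval where }\log|t-c|\text{ varies by at most }(C_1L)^{-1}.\tag{3.1}$$

Now write $t=\psi(x):=c\pm e^{-Lx}$, so that $x$ ranges over a subinterval of $(0,1)$. Apply Lemma 3.1 to $g_\theta\circ\psi$, this time with $\lambda=3\log L$. Let the new gauge respect the domain of this function and the new exceptional set. Lemma 2.2 cuts the domain, up to finitely many points, into at most $C\log L$ intervals $X$.

If $X$ misses the exceptional set, then $g_\theta\circ\psi$ is regular on $X$ with accuracy $\exp(C\log L-L^3)\le e^{-L}$.

Otherwise $|X|\le CL^{-3}$, so (3.1) applies to $I:=\psi(X)$. On $U(X,1)$, $|\psi'|$ varies by a factor of at most $e^{3L|X|}\le2$, so $|\psi'|\le2|I|/|X|$ there. Thus $\psi$ maps $U(X,2C_1)$ into $U(I,C_1)$, and $g_\theta\circ\psi$ is $(2C_1,e^{-L})$-regular on $X$.

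Since $x$ is an affine function of $\log|t-c|$, the intervals $\psi(X)$ satisfy (i) and (ii). Index them by the number of the half band and by the index of Lemma 2.2. Definability follows from that lemma. □

## 4. A procedure for curves with local bandwidths and growing order

Consider the design (1.1). Let $k$ be the least even integer with $k\ge\log n$. With the Legendre polynomials $P_j$, put

$$K(x):=\sum_{j<k}(j+\tfrac12)P_j(0)P_j(x),\qquad|x|\le1.$$

This is the minimum variance kernel of order $k$ [Gasser, Müller and Mammitzsch (1985)]. It reproduces polynomials of degree less than $k$. Since $P_j(0)^2\le1/(j+1)$, we have $\int K^2\le k$.

*Step 1.* A candidate $f$ consists of a partition of the design into $N(f)$ blocks of consecutive points and a polynomial of degree less than $k$ on each block. The argument of the polynomial is either $t$ or $\log|t-c|$, where $c\in\{(2j-1)/(2n):1\le j\le n\}$ may depend on the block. Let $\tilde g$ minimize

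$$\sum_i(Y_i-f(t_i))^2+\gamma N(f),\qquad\gamma:=96\sigma^2k,$$

and put $\tilde g(t):=\tilde g(t_i)$ on $(t_{i-1},t_i]$. Dynamic programming finds $\tilde g$ from $O(n^3)$ linear least squares fits.

*Step 2.* With $V(t,b):=\sigma^2\sum_iW_i(t,b)^2$, let $\hat b_t$ be the smallest minimizer of

$$(\hat g(t,b)-\tilde g(t))^2+V(t,b),\qquad b\in\{0,1/n,2/n,\dots,1\}.$$

*Step 3.* Compute the kernel estimate $\hat g(t,\hat b_t)$.

None of these steps uses the model.

**THEOREM 4.1.** *For every model with $d=1$ there is a constant $C$ with the following properties.*

(i) *If $g=g_\theta$ for some $\theta$, then $\operatorname{IMSE}(\tilde g)\le C\log n\log\log n/n$.*

(ii) *If $g=\sum_{j=1}^mp_jg_{\theta_j}$ with any $m\ge1$ and $\sum|p_j|\le1$, then*

$$\operatorname{IMSE}\big(\hat g(\cdot,\hat b_\cdot)\big)\le Cm(\log n)^2/n.$$

*The same bound holds for suitable nonrandom local bandwidths, depending on $g$, with windows in $[0,1]$.*

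The proof uses a standard bound for penalized least squares [compare Barron, Birgé and Massart (1999)]. In it, $|\cdot|$ is the Euclidean norm of the vector of values at the design points.

**LEMMA 4.1.** *For every candidate $f$,*

$$E|\tilde g-g|^2\le3|f-g|^2+4\gamma N(f)+64\sigma^2.$$

PROOF. Consider the spaces of vectors that vanish outside one block and equal there a sum of two polynomials of degree less than $k$, in two given admissible arguments. At most $n^4$ such spaces are needed, each of dimension at most $2k$. For the projection $\Pi$ onto one of them and an independent standard normal vector $\xi$,

$$Ee^{|\Pi\varepsilon|^2/(4\sigma^2)}=Ee^{\langle\Pi\xi,\varepsilon\rangle/(\sqrt2\sigma)}\le Ee^{|\Pi\xi|^2/4}\le2^k.$$

So $Z:=\max_\Pi|\Pi\varepsilon|^2$ satisfies $E(4Z-\gamma)_+\le16\sigma^2n^42^ke^{-6k}\le16\sigma^2/n$.

The partitions of $f$ and $\tilde g$ have a common refinement with at most $N^*:=N(f)+N(\tilde g)\le2n$ blocks. Hence

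$$2\langle\varepsilon,\tilde g-f\rangle\le2\sqrt{N^*Z}\,|\tilde g-f|\le4N^*Z+\tfrac12|\tilde g-g|^2+\tfrac12|f-g|^2.$$

The minimizing property of $\tilde g$ now gives

$$\tfrac12|\tilde g-g|^2\le\tfrac32|f-g|^2+2\gamma N(f)+2n(4Z-\gamma)_+.$$

Take expectations. □

PROOF OF THEOREM 4.1. We may assume that $n$ is large. By (D3), the variation of $g$ is bounded by a constant in both cases. Therefore

$$\operatorname{IMSE}(\tilde g)\le2n^{-1}E|\tilde g-g|^2+C/n.\tag{4.1}$$

(i) Apply Theorem 3.1 with $L=\log n$. Cut each interval into a bounded number of parts of equal length on its logarithmic scale. By Lemma 2.3(i), on each part $|g(t)-Q(\log|t-c|)|\le3/n$ for a polynomial $Q$ of degree less than $k$. Choose an admissible $c^*$ with $|c-c^*|\le1/(2n)$.

The design points of the part that are farther than $1/(2n)$ from its ends form a block. On this block put $f(t_i):=Q(\log|t_i-c^*|)$, so that

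$$|f(t_i)-g(t_i+c-c^*)|\le3/n.$$

The remaining $O(\log L)$ design points are made into single blocks and fitted exactly. The intervals between $t_i$ and $t_i+c-c^*$ do not overlap, so bounded variation gives $|f-g|^2\le C$. Since $N(f)\le C\log\log n$, Lemma 4.1 and (4.1) prove (i).

(ii) Apply Lemma 3.1 to the model with $\lambda=\log n$ and a gauge respecting $B$. Then $g_\theta$ is $(M,1/n)$-regular on short intervals that miss $B_w$, for a constant $M\ge2$. The set $B_w$ contains a bounded number of design points.

By Lemmas 2.2 and 2.3(i), each $g_\theta$ is within $3/n$, at the design points, of a piecewise polynomial in $t$ with at most $C\log n$ blocks. Thus the same holds for $g$ with $Cm\log n$ blocks, and

$$\operatorname{IMSE}(\tilde g)\le Cm(\log n)^2/n.\tag{4.2}$$

Next we construct nonrandom bandwidths. Let $\rho_\theta(t)$ be the largest $\rho$ for which $(t-\rho,t+\rho)$ is short and misses $B_w$, with $\rho_\theta(t):=0$ if there is none. Put $\rho_\theta^*:=\max(\rho_\theta,1/n)$. Apply Lemma 2.2 to the gauge enlarged by the definable function $\log\rho^*_\theta$. On a resulting interval $I$ that misses $B_w$, we have $\rho_\theta\ge|I|/2$ at the midpoint, so $\rho_\theta^*\ge|I|/6$ throughout. As $|B_w|\le C/n$,

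$$\int_0^1\frac{dt}{\rho^*_\theta(t)}\le C\log n.\tag{4.3}$$

Let $1/n\le b\le\rho_\theta(t)/(2M)$. Let $Q$ be the Taylor polynomial of Lemma 2.3(i) at $t$, for the interval of radius $\rho_\theta(t)$ about $t$. For $|x-t|\le b$ and $t_{i-1}<x\le t_i$,

$$|g_\theta(t_i)-Q(x)|\le\frac1n+\frac M{2n\rho_\theta(t)}+2\cdot4^{-k}\le\frac4{nb}.$$

Since $K$ reproduces $Q$ and $\int|K|\le\sqrt{2k}$, the bias at $g_\theta$ is at most $7\sqrt k/(nb)$ in modulus. By the Cauchy–Schwarz inequality, $V(t,b)\le\sigma^2k/(nb)$.

Let $b_t$ be the largest grid value not exceeding $\min_j\rho_{\theta_j}(t)/(2M)$. If $b_t>0$, the bias bound carries over to $g$ by linearity. If $b_t=0$, then $\text{bias}^2+V\le4+\sigma^2$ and some $\rho_{\theta_j}(t)$ is below $2M/n$. In both cases

$$\text{bias}^2(t,b_t)+V(t,b_t)\le\frac{Ck}n\sum_{j=1}^m\frac1{\rho^*_{\theta_j}(t)}.$$

By (4.3), the integral of the left side is at most $Cm(\log n)^2/n$. This proves the assertion on nonrandom bandwidths.

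Finally, the definition of $\hat b_t$ implies

$$(\hat g(t,\hat b_t)-g(t))^2\le4(\hat g(t,b_t)-g(t))^2+2V(t,b_t)+6(\tilde g(t)-g(t))^2.$$

Together with (4.2), this completes the proof. □

**THEOREM 4.2.** *Suppose that all errors have variance $\sigma^2$. The following bounds hold for large $n$, with constants $c_0>0$.*

(i) *Let $g_\theta(t)=(1-|t-\frac12|/\theta)_+$ and $\theta=n^{-1/2}$. Every nonrandom kernel and global bandwidth $b>0$, however they depend on $n$ and $\theta$, give $\operatorname{IMSE}\ge c_0n^{-1/2}$.*

(ii) *Fix a kernel of order $k$ and let $g(t)=t^k$. All nonrandom local bandwidths with windows in $[0,1]$ give $\operatorname{IMSE}\ge c_0n^{-2k/(2k+1)}$.*

PROOF. (i) The weight $W_i(t,b)$ depends only on $t-t_i$. Hence

$$A(t):=\sum_{|t_i-t|\le2\theta}W_i(t,b)^2$$

has period $1/n$ on $[\frac13,\frac23]$. If $\bar A$ is its mean over a period, the integrated variance is at least $\sigma^2\bar A/4$.

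On the support $J$ of $g_\theta$ we have $(E\hat g(t,b))^2\le(2n\theta+1)A(t)$, so $\int_J(E\hat g)^2\le Cn\theta^2\bar A=C\bar A$. Therefore

$$\frac{2\theta}3=\int_Jg_\theta^2\le2\int_J(E\hat g-g_\theta)^2+C\bar A\le C\cdot\operatorname{IMSE}.$$

(ii) The bias is $(-b)^k\int x^kK(x)\,dx+O(1/n)$. At most $2nb+2$ weights are nonzero and they sum to 1, so the variance is at least $\sigma^2/(2nb+2)$. Minimize over $b$. □

## 5. The optimal rate in $d$ variables

Now let $(X_i,Y_i)$ be i.i.d. with $Y_i=g(X_i)+\varepsilon_i$. We assume that $X_i$ has a density on $[0,1]^d$ bounded by $M_0$, that $|g|\le1$, and that $E(e^{u\varepsilon_i}\mid X_i)\le e^{\sigma^2u^2/2}$ for all $u$. Let $\|\cdot\|$ be the $L_2$ norm of the design distribution.

**THEOREM 5.1.** *There is an estimator $\hat g_n$, depending only on the data, $d$ and $\sigma$, with the following property. For every model there is a constant $C$, depending only on the model, $\sigma$ and $M_0$, such that for all measurable $g$ with $|g|\le1$,*

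$$E\|\hat g_n-g\|^2\le\inf_{\theta\in\Theta}\|g_\theta-g\|^2+C\,\frac{(\log n\log\log n)^d}n.$$

**THEOREM 5.2.** *Let the errors be $N(0,\sigma^2)$ and independent of the design. Let the design be uniform on $[0,1]^d$, or let it be (1.1) with $d=1$. There is $c_d>0$ such that for every sequence of estimators $\hat g_n$ there is a continuous definable $g:[0,1]^d\to[-1,1]$ with*

$$\limsup_{n\to\infty}\frac n{(\log n\log\log n)^d}\,E\int(\hat g_n-g)^2\ge c_d\sigma^2.$$

REMARKS. (i) Theorem 5.1 does not assume that any model is correct, and the leading constant is 1.

(ii) The function in Theorem 5.2 does not depend on $n$ and is itself a model with one element. Thus the rates in Theorems 5.1 and 4.1(i) cannot be improved, even if uniformity in $\theta$ is given up. For lower bounds of this individual type on smoothness classes, see Antos, Györfi and Kohler (2000).

We first construct the linear spaces used by the estimator. Fix integers $k,N\ge1$. Let $\xi_1,\dots,\xi_k\in(0,1)$ be the Chebyshev nodes and $\Lambda_1,\dots,\Lambda_k$ their Lagrange polynomials. On $[0,1]$ we have $|\Lambda_i|\le2$ and, by Markov's inequality, $|\Lambda_i'|\le4k^2$. If $\alpha<t<\beta$ and $c\notin[\alpha,\beta]$, put

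$$\Psi_i(t;\alpha,\beta,c):=\Lambda_i(s),\qquad s:=\log\frac{t-c}{\alpha-c}\Big/\log\frac{\beta-c}{\alpha-c}.\tag{5.1}$$

In all other cases put $\Psi_i:=0$.

We define recursively a finite set $\mathcal L_d$ of lists of $D_d:=(Nk)^d$ functions on $[0,1]^d$, and a finite set $\mathcal Q_d$ of functions.

- $\mathcal L_0$ contains only the list $(1)$.
- $\mathcal Q_d$ consists of the linear combinations of the members of one list in $\mathcal L_d$, with coefficients in $2^{-k}\mathbb Z\cap[-1,1]$.
- To form a list in $\mathcal L_d$, write $x=(\bar x,t)$. Choose $\alpha_j,\beta_j,c_j\in\mathcal Q_{d-1}$ and lists $\mathbf f_{ij}\in\mathcal L_{d-1}$ for $j\le N$ and $i\le k$. The new list consists of all functions
$$f(\bar x)\,\Psi_i\big(t;\alpha_j(\bar x),\beta_j(\bar x),c_j(\bar x)\big),\qquad f\in\mathbf f_{ij}.$$

Members of these lists are bounded by $2^d$. With $l_d:=\log\#\mathcal L_d$, we have $\log\#\mathcal Q_d\le l_d+2kD_d$. Hence $l_d\le4Nk\,l_{d-1}+6D_d$, and by induction

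$$l_d\le(2\cdot4^d-2)D_d.\tag{5.2}$$

So selecting a list costs no more, in order of magnitude, than estimating its coefficients.

**LEMMA 5.1.** *For every model on $[0,1]^d$ there is a constant $C$ with the following property. If $L\ge C$, $CL\le k\le L^2$ and $C\log L\le N\le L$, then for each $\theta$ some $q\in\mathcal Q_d$ satisfies $|g_\theta-q|\le e^{-L}$ outside a set of Lebesgue measure at most $e^{-L}$.*

PROOF. For $d=0$ this is rounding. For $d\ge1$, regard $(\theta,\bar x)$ as the parameter and apply Theorem 3.1 with $2L$ in place of $L$. Replace intervals shorter than $e^{-2L}$ by empty ones. This preserves definability, and the uncovered set has measure at most $C(\log L)e^{-2L}$.

For $\xi\in(0,1)$, let $h(\theta,L,j,\xi;\bar x)$ be the value of $g_\theta(\bar x,\cdot)$ at the point of the $j$th interval where $s=\xi$. Put $h:=0$ if there is no such point. Then $h,\alpha,\beta,c$ are four fixed models on $[0,1]^{d-1}$, with parameter $(\theta,L,j,\xi)$.

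Write $h_{ij}$ for $h$ at $\xi=\xi_i$. By Lemma 2.3(ii), $k\ge CL$ and $\sum_i|\Lambda_i|\le2k$, interpolation gives

$$\Big|g_\theta(\bar x,t)-\sum_{i,j}h_{ij}(\bar x)\,\Psi_i\big(t;\alpha_j(\bar x),\beta_j(\bar x),c_j(\bar x)\big)\Big|\le Cke^{-2L}\tag{5.3}$$

on the covered set.

Apply the induction hypothesis to the four models, with $8L$ in place of $L$ and the same $k$ and $N$. Its constant does not depend on $(\theta,L,j,\xi)$. We can thus replace the at most $4L^3$ functions of $\bar x$ in (5.3) by members of $\mathcal Q_{d-1}$, with errors at most $e^{-8L}$ outside a set of measure $4L^3e^{-8L}$. The resulting sum $q$ belongs to $\mathcal Q_d$, unused indices $j\le N$ receiving zero coefficients.

Discard also those $t$ that are within $e^{-8L}$ of some $\alpha_j(\bar x)$ or $\beta_j(\bar x)$. If a remaining $t$ lies outside $(\alpha_j,\beta_j)$, then $\Psi_i$ vanishes for both the true and the perturbed triple.

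If $t$ lies inside, it stays inside along the segment joining the two triples. Along this segment, the length of the interval and its distance from $c$ are at least $e^{-2L}/2$. So the denominator in (5.1) has modulus at least $e^{-2L}/4$, and the partial derivatives of $s$ in $\alpha,\beta,c$ are bounded by $Ce^{4L}$. Thus $\Psi_i$ changes by at most $Ck^2e^{-4L}$.

The total error is at most $Cke^{-2L}+CNk^3e^{-4L}$. For large $L$, this error and the total discarded measure are both below $e^{-L}$. □

The next two lemmas are known. The first is due to Forster and Warmuth (2002). The second is the bound for progressive mixtures [Catoni (2004); Juditsky, Rigollet and Tsybakov (2008)]. We give the short proofs under our assumptions.

**LEMMA 5.2.** *Let $\mathcal V$ be a linear space of bounded functions, of dimension at most $D$. There is an estimator $\hat f$ based on $m$ observations, with $|\hat f|\le1$ and*

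$$E\|\hat f-g\|^2\le\inf_{f\in\mathcal V}\|f-g\|^2+2(1+\sigma^2)D/m.$$

PROOF. Given $x$, let $\Pi$ be the orthogonal projection of $\mathbb R^{m+1}$ onto $\{(f(X_1),\dots,f(X_m),f(x)):f\in\mathcal V\}$, and let $h:=\Pi_{m+1,m+1}$. Put

$$\hat f(x):=(1-h)\sum_{i\le m}\Pi_{m+1,i}Y_i.$$

Take $x=X_{m+1}$ from a new observation, and let $R$ be the last coordinate of $Y-\Pi Y$. Then

$$Y_{m+1}-\hat f(X_{m+1})=(1-h)R+\big(1-(1-h)^2\big)Y_{m+1}.$$

By the Cauchy–Schwarz inequality, the square of this is at most $R^2+2hY_{m+1}^2$.

By exchangeability, $ER^2\le E(Y_1-f(X_1))^2$ for all $f\in\mathcal V$, and $Eh\le D/(m+1)$. Given the design, $Y_{m+1}^2$ has mean at most $1+\sigma^2$. Subtract $E\varepsilon_1^2$. Finally truncate $\hat f$ to $[-1,1]$, which can only reduce the error. □

**LEMMA 5.3.** *Let finitely many functions $f_j$ with $|f_j|\le1$ and probabilities $\pi_j>0$ be given. There is an estimator $\bar f$ based on $m$ observations with*

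$$E\|\bar f-g\|^2\le\min_j\Big\{\|f_j-g\|^2+\frac{2\sigma^2+16}m\log\frac1{\pi_j}\Big\}.$$

PROOF. Put $\eta:=1/(2\sigma^2+16)$. Let $w_{ij}$ be probabilities in $j$ proportional to $\pi_j\exp(-\eta\sum_{l<i}(Y_l-f_j(X_l))^2)$. Define $\bar f_i:=\sum_jw_{ij}f_j$ and $\bar f:=m^{-1}\sum_{i\le m}\bar f_i$.

Condition on $X_i$ and the earlier observations, and evaluate all functions at $X_i$. Let $u_j:=f_j-\bar f_i$ and $z_j:=2\eta u_j(g-\bar f_i)$. Then $|z_j|\le\frac12$ and $z_j^2\le16\eta^2u_j^2$, so

$$Ee^{\eta(Y_i-\bar f_i)^2-\eta(Y_i-f_j)^2}\le e^{z_j-\eta u_j^2+2\eta^2\sigma^2u_j^2}\le e^{z_j-z_j^2}\le1+z_j.$$

Since $\sum_jw_{ij}z_j=0$, Jensen's inequality gives

$$\eta E(Y_i-\bar f_i(X_i))^2\le-E\log\sum_jw_{ij}e^{-\eta(Y_i-f_j(X_i))^2}.$$

The sum over $i$ of the right sides telescopes. For every $j$ it is at most $\log(1/\pi_j)+\eta mE(Y_1-f_j(X_1))^2$. Subtract $\eta mE\varepsilon_1^2$ and use convexity. □

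PROOF OF THEOREM 5.1. Take all lists in $\mathcal L_d$, for all $(k,N)$ with $D_d\le n$. Apply Lemma 5.2 to the span of each list, using the first $\lfloor n/2\rfloor$ observations.

Give a list of length $D$ the weight $\exp(-2\cdot4^dD)$. By (5.2) the weights sum to at most $\sum_{k,N}e^{-2Nk}<1$, so normalization increases them. Combine the estimates by Lemma 5.3, using the other observations, and call the result $\hat g_n$. For all these $(k,N)$ and all $q\in\mathcal Q_d$,

$$E\|\hat g_n-g\|^2\le\|q-g\|^2+C(Nk)^d/n.$$

Given a model and large $n$, use Lemma 5.1 with $L=2\log n$, $k=\lceil CL\rceil$ and $N=\lceil C\log L\rceil$. Since $|q|\le2^dD_d$, the approximation $q$ of $g_\theta$ satisfies

$$\|q-g\|^2-\|g_\theta-g\|^2\le5e^{-L}+M_0(2^dD_d+1)^2e^{-L}\le C/n.$$

This proves the theorem for large $n$. For the remaining $n$, use $|\hat g_n|\le1$. □

For the lower bound we need many well separated functions that are polynomials of low degree in $t$ and $t^{\sqrt2}$.

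**LEMMA 5.4.** *For large $L$ there are $J\ge\frac17L\log L$ exponents $\mu_l=i_l+j_l\sqrt2$, with integers $i_l,j_l\ge0$ and $\frac12L^{2/3}\le i_l+j_l\le L$, such that each $t^{\mu_l}$ has distance at least $e^{-5L}$ in $L_2[0,1]$ from the span of the others.*

PROOF. The convergents $p/q$ of $\sqrt2$ satisfy $|\sqrt2-p/q|<q^{-2}$, and consecutive denominators have ratio at most 3. Given $\mu\ge10$, choose a denominator $q\in[\mu/9,\mu/3]$. Modulo 1, every multiple of $1/q$ is within $1/q$ of some $j\sqrt2$ with $0\le j<q$. Hence $|i+j\sqrt2-\mu|\le18/\mu$ for some integers $i,j\ge0$.

For each integer $l$ with $L^{2/3}\le e^{2l/L}\le L$, apply this to $\mu=e^{2l/L}-\frac12$ to obtain $\mu_l$. Put $\kappa_l:=\mu_l+\frac12$. Then $\log\kappa_l=2l/L+O(L^{-4/3})$, so $|\log(\kappa_l/\kappa_{l'})|\ge|l-l'|/L$. The bounds on $J$ and on $i_l+j_l$ hold for large $L$.

By the distance formula for Müntz systems [DeVore and Lorentz (1993)], the distance in question is

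$$(2\kappa_l)^{-1/2}\prod_{l'\ne l}\frac{|\kappa_l-\kappa_{l'}|}{\kappa_l+\kappa_{l'}}\ge(3L)^{-1/2}\prod_{j\ge1}\tanh^2\frac j{2L}\ge(3L)^{-1/2}e^{-\pi^2L/2}.$$

The last step uses monotonicity of $\tanh$ and $\int_0^\infty\log\tanh x\,dx=-\pi^2/8$. Finally, $\pi^2/2<5$. □

PROOF OF THEOREM 5.2. For $\mathbf i=(i_1,j_1,\dots,i_d,j_d)\in\mathbb N_0^{2d}$, let $|\mathbf i|$ be the sum of the entries. Let $\mathcal A$ be the set of arrays $a$ with $|a_{\mathbf i}|\le4^{-d}2^{-|\mathbf i|}$. It is compact and metrizable in the product topology. Put

$$g_a(x):=\sum_{\mathbf i}a_{\mathbf i}\prod_{l=1}^dx_l^{i_l+j_l\sqrt2}.$$

Then $|g_a|\le1$, and $a\mapsto g_a$ is continuous in the supremum norm. Each $g_a$ is continuous and definable, since it arises by substituting $x_l$ and $x_l^{\sqrt2}$ into a power series that converges on the open polydisc of radius 2.

Fix finitely many coordinates of $a$, and let $g_0$ be the function obtained by setting the others to zero. Take $L=(\log n)/(20d)$ with $n$ large. Let $e_1,\dots,e_{J^d}$ be an orthonormal basis, for Lebesgue measure, of the $d$-fold tensor product of the span in Lemma 5.4.

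The basis dual to the $t^{\mu_l}$ has norms at most $e^{5L}$. Hence the moduli of the monomial coefficients of each $e_p$ sum to at most $J^de^{5dL}\le e^{6dL}$. Consider

$$g_0+\sigma n^{-1/2}\sum_p\omega_pe_p,\qquad\omega\in\{0,1\}^{J^d}.\tag{5.4}$$

The new coefficients have indices with $\frac12L^{2/3}\le|\mathbf i|\le dL$, and their moduli are at most $\sigma e^{-3dL}\le4^{-d}2^{-dL}$. So for large $n$ all functions (5.4) are of the form $g_a$, with $a\in\mathcal A$ having the prescribed coordinates.

If two vectors $\omega$ differ in one place, the Kullback–Leibler divergence of the corresponding data distributions is $\frac12$ for the uniform design. For the design (1.1) it is at most 1. Indeed, $e_p^2$ has variation at most $2e^{12L}$, so

$$n^{-1}\sum_ie_p(t_i)^2\le1+2e^{12L}/n\le2.$$

By Pinsker's inequality the total variation distance is at most $2^{-1/2}$. Assouad's lemma shows that at one of the functions (5.4) the risk is at least

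$$\frac{J^d\sigma^2}{4n}(1-2^{-1/2})\ge2c_d\sigma^2r_n,\tag{5.5}$$

where $c_d>0$ depends only on $d$.

Let $\mathcal A_m$ be the set of $a\in\mathcal A$ for which the risk at $g_a$ is at most $c_d\sigma^2r_n$ for all $n\ge m$. By Fatou's lemma it is closed. Every nonempty open subset of $\mathcal A$ contains all arrays with certain finitely many prescribed coordinates, so by (5.5) the set $\mathcal A_m$ has empty interior. By Baire's theorem some $a$ lies in no $\mathcal A_m$, and $g_a$ is the required function. □

## 6. Discussion

Theorems 4.1 and 4.2 answer the question left open by Müller and Stadtmüller (1987), in terms of risk that is uniform over a parametric model. With nonrandom bandwidths, a higher order cannot replace bandwidth variation, because peaks may be narrow. Nor can bandwidth variation replace a higher order, because a fixed kernel has bias even on polynomials. Together they come within a factor $(\log n)^2$ of the parametric rate $1/n$ on every definable model.

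Local logarithmic transformations of the axis reduce this factor to the optimal $\log n\log\log n$. In particular, the pilot estimator of Section 4 has a better bound than the kernel estimator it serves to tune. We have not determined whether $(\log n)^2$ is the best factor for the untransformed estimator (1.2).

The lower bound concerns one estimator that must serve all definable models. Its proof uses uncountably many analytic functions, and it does not exclude faster rates for a list of models given in advance.

The upper bounds allow heteroscedastic errors, but they require a known sub-Gaussian constant. Their dependence on the model is not explicit, apart from the linear dependence on the number of components in Theorem 4.1(ii). The estimator of Theorem 5.1 is not computationally practical, and we do not know whether the rate can be attained in polynomial time for $d\ge2$. Finally, definability excludes unbounded oscillation: the family $\sin\theta t$ is covered only when $\theta$ is bounded.
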